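\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator\Type{Type}
\DeclareMathOperator\Kind{Kind}
\DeclareMathOperator\arity{ar}
\DeclareMathOperator\Acc{Acc}
\newcommand\red{\longrightarrow}
\newcommand\call{\mathrel{\widetilde\succ}}
\newcommand\cL{\mathcal L}
\newcommand\cU{\mathcal U}
\newcommand\cT{\mathcal T}
\newcommand\ms\mathsf
\newcommand\lab[1]{\underline{#1}}
\newcommand\ep\varepsilon

\title{Positivity and termination in $\lambda\Pi$ modulo rewriting:\\
ladders and a signed size-change principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

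\begin{abstract}
We study which circularities between types are compatible with termination in the $\lambda\Pi$-calculus modulo confluent, type-preserving rules. A \emph{ladder} is an infinite sequence of types, each occurring both positively and negatively in the previous one. Consider a finite left-linear theory satisfying the size-change principle. Under two further conditions, on constructors and on type preservation, we prove that all its extensions by possibly infinite, non-recursive definitions by cases terminate if and only if none of them has a ladder.

We then add signs to the size-change principle. For finite theories with type-annotated rules, this gives a decidable sufficient condition for termination that needs no separate positivity check and no precedence on symbols. It accepts an inductive-recursive hierarchy of universes, as well as constructors with negative arguments at smaller indices.
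\end{abstract}

\section{Introduction}

The Size-Change Termination principle (SCT) of Lee, Jones and Ben-Amram \cite{LJB} accepts a program when every loop of calls makes some argument smaller. Wahlstedt \cite{W} used it to prove weak normalization in a dependent type theory. Blanqui and Genestier \cite{BG} adapted his method to strong normalization in the $\lambda\Pi$-calculus modulo rewriting, which underlies Dedukti \cite{Dk}. With Hermant \cite{BGH}, they then extended the dependency pair criterion of Arts and Giesl \cite{AG} to this calculus.

These criteria have two limitations. First, they treat calls between types like calls between functions: a type-level rule must be well-founded for all values of the variables bound by its products. Second, their syntactic conditions do not let a rule extract a functional argument from a constructor. Both \cite{BG} and \cite{BGH} leave this case, which calls for Coquand's structural order \cite{C}, to future work. Criteria that do allow it \cite{B05,B05b,G} rely on a separate positivity condition on type symbols.

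Other works accept other circularities. Mendler \cite{M} showed that a finite system of recursive type equations is normalizing exactly when no type occurs negatively in itself. Dowek and Werner \cite{DW} allow positive rewrite rules on propositions. Negative occurrences at a smaller index are allowed in \cite{BN,JPT}. One would like to know what replaces Mendler's condition when types depend on terms and are computed by rules, and how to check it together with the recursive calls.

In this paper, we address both questions, assuming throughout that reduction is confluent and preserves typing. The obstruction is a \emph{ladder}: an infinite sequence of types, each occurring with both signs in the previous one. There are two main results.

The first is an exact characterization (Theorem~\ref{th:exact}). It concerns \emph{regular} theories. Their rules are left-linear and remain type-preserving in extensions, and the arguments that can be extracted from constructors are first-order data or record fields. For a finite regular theory satisfying SCT, the following are equivalent: all its extensions by definitions by cases terminate; all of them are weakly normalizing; none of them has a ladder. In particular, \emph{every} ladder of \emph{every} regular theory can be turned into a term without normal form by adding non-recursive definitions, in general infinitely many (Theorem~\ref{th:converse}).

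The second is a decidable criterion for finite theories whose rules carry type annotations (Theorem~\ref{th:signed}). Each call gets a sign in $\{1,0,-1\}$, and every loop whose sign is not $1$ must decrease. This one condition replaces the termination check, the positivity check and the precedence, and it supports Coquand's order.

Several ideas come from elsewhere. The absence of ladders is the analogue for types of the order-consistency of logic programs \cite{Sato}. Proposition~\ref{prop:fork} adapts Fages's theorem that such programs have stable models \cite{F}, using alternating fixpoints \cite{VG}. The term without normal form combines Yablo's paradox \cite{Y} with the idea of Girard's operator $J$ \cite{HM}. The reduction of termination to an instantiated call relation follows \cite{W,BG}.

\section{The $\lambda\Pi$-calculus modulo rewriting}\label{sec:calculus}

Terms over a countable signature are given by
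\[ t ::= \Type\mid\Kind\mid x\mid f\mid (x:t)\to t\mid \lambda x:t.\,t\mid t\,t . \]
Each symbol $f$ has an arity $n=\arity(f)$ and a closed, well-sorted type
$\tau(f)=(x_1:A_1)\to\dots\to(x_n:A_n)\to V$. We call $V$ the \emph{target} of $f$. Either $V=\Type$, and $f$ is a \emph{type symbol}, or $\tau(f)$ has sort $\Type$, and $f$ is an \emph{object symbol}. In the notation $f\,\bar t$, the sequence $\bar t$ has length $\arity(f)$.

A \emph{pattern} is a variable, a closed term, or a term $f\,\bar p$ where $\bar p$ are patterns. Rules have the form $f\,\bar l\red r$, where $\bar l$ are patterns, and matching is syntactic. A symbol heading a rule is \emph{defined}. We write $\red$ for the union of $\beta$-reduction and rewriting, and $\equiv$ for the equivalence that it generates.

Typing is that of LF with conversion modulo $\equiv$. A \emph{type} is a term of type $\Type$, and an \emph{object} is an inhabitant of a type. Variables range over objects. As in \cite{BG}, we assume that $\red$ is confluent and preserves typing. We freely use the substitution and inversion lemmas and the uniqueness of types up to $\equiv$ \cite{B05,Sai}. We fix an infinite context having infinitely many variables of each of its types, and ``well-typed'' refers to this context.

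Each object symbol $c$ comes with a set $\Acc(c)\subseteq\{1,\dots,\arity(c)\}$ of \emph{accessible} arguments. Let $\lhd$ be the least transitive relation such that $b_j\lhd c\,\bar b$ for $j\in\Acc(c)$. In a rule $f\,\bar l\red r$, each free variable $x$ of $r$ must satisfy $x\unlhd l_i$ for some $i$.

We call $c$ a \emph{constructor} if $\Acc(c)\neq\emptyset$. Constructors may be defined, and their arguments may have any type. We only restrict their targets. The \emph{skeleton} $p^\circ$ of a term is given by $x^\circ=x$, by $(g\,\bar p)^\circ=g\,\bar p^\circ$ if $g$ is undefined, and by a fresh variable in all other cases. The target of a constructor must have the form $F\,\bar p$, where $F\,\bar p^\circ$, once linearized, unifies with no left-hand side. This always holds if $F$ is undefined. No reduct of an instance of $F\,\bar p$ is then a redex at the root, so confluence gives:
\begin{equation}\label{eq:rigid}
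\text{if } c\,\bar b:A,\text{ then } A\red^*F\,\bar t\text{ with }\bar t\equiv\bar p[\bar b/\bar x],\text{ and $A$ is not convertible to a product.}
\end{equation}

A \emph{theory} is a signature, a set of rules and a map $\Acc$ satisfying all these assumptions. It \emph{terminates} if no well-typed term has an infinite reduction.

Finally, the \emph{basic} symbols form the largest set of undefined type symbols such that the accessible arguments of their constructors have types headed by basic symbols. A type is \emph{basic} if it is convertible to $F\,\bar t$ with $F$ basic. The constructors of \cite{BG} all build basic types. In our examples, \texttt{Nat} is the basic type generated by \texttt{0} and \texttt{S}.

\section{The Size-Change Termination principle}

We use call matrices as in \cite{BG}, with two more ways to decrease. One is Coquand's order. The other expresses that a variable bound by a product is not instantiated by reduction.

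\begin{definition}[Size-Change Termination principle]\label{def:sct}
A \emph{call} of a term $e$ is an occurrence of a symbol $g$ in $e$ together with its first $\arity(g)$ arguments, completed by fresh variables if there are fewer. All other arguments of applications in $e$ are \emph{operands}. The variables bound by products of $e$ are \emph{parameters}.

The \emph{matrix} of a call $g\,\bar u$ with respect to patterns $\bar l$ has at position $(i,j)$ the first of the following entries that applies:
\begin{itemize}
\item $-1$ if $u_j\lhd l_i$, or $u_j=x\,\bar w$ for a variable $x\lhd l_i$, or $u_j$ is headed by a parameter and $l_i$ is not a variable;
\item $0$ if $u_j=l_i$ or $u_j$ is headed by a parameter;
\item $\infty$ otherwise.
\end{itemize}
Matrices are multiplied in the min-plus semiring, negative entries being replaced by $-1$. A square matrix is \emph{decreasing} if one of its powers has a $-1$ on the diagonal.

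The \emph{call graph} has an edge from $f$ to $g$, labeled by its matrix, for each rule $f\,\bar l\red r$ and each call $g\,\bar u$ of $r$. A \emph{loop} is a non-empty closed path. A finite theory \emph{satisfies SCT} if the product of the matrices along every loop is decreasing.
\end{definition}

By itself, SCT does not imply termination, even if all constructors are first-order.

\begin{example}\label{ex:omega}
Consider the following orthogonal system, in Dedukti syntax.
\begin{verbatim}
def F : Nat -> Type.      [n] F (S n) --> F n -> Nat.
def w : Nat.              def d : F w -> Nat.
[x] d x --> S (x x).      []  w --> d d.
\end{verbatim}
Since $\mathtt w\equiv\mathtt{S\,w}$, we have $\mathtt{F\,w}\equiv\mathtt{F\,w}\to\mathtt{Nat}$, and the rules preserve typing. The only loops are on \texttt F, and they decrease. Yet \texttt w has no normal form. In \cite{BGH}, this system is excluded by the precedence.
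\end{example}

\section{Mendler's positivity condition and ladders}

In Example~\ref{ex:omega}, a type occurs negatively in itself. The general obstruction is as follows.

\begin{definition}[Ladder]
The \emph{occurrence graph} has the types modulo $\equiv$ as nodes, and:
\begin{itemize}
\item an edge of sign $-1$ from $(x:A)\to B$ to $A$;
\item an edge of sign $1$ from $(x:A)\to B$ to $B[a/x]$, for each $a:A$;
\item an edge of sign $1$ from the type of $c\,\bar b$ to the type of $b_j$, for each well-typed $c\,\bar b$ and each $j\in\Acc(c)$.
\end{itemize}
The terms $a$ and $c\,\bar b$ are the \emph{witnesses} of these edges. The sign of a possibly empty path is the product of the signs of its edges. A \emph{ladder} is an infinite sequence of types $A_0,A_1,\dots$ with both a positive and a negative path from each $A_n$ to $A_{n+1}$.
\end{definition}

A negative cycle gives a constant ladder. In a finite graph, a ladder conversely gives a negative cycle, and we recover Mendler's condition. With dependent types, a ladder may go through new types forever.

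\begin{example}
This version of Yablo's paradox also satisfies SCT.
\begin{verbatim}
O : Type.      def P : Nat -> Nat -> Type.
[n]   P n 0     --> k:Nat -> P (S n) k -> O.
[n,k] P n (S k) --> P (S n) k.
def d : n:Nat -> k:Nat -> P n k -> O.
[n,y]   d n 0     y --> y 0 (k:Nat => y (S k)).
[n,k,y] d n (S k) y --> d (S n) k y.
\end{verbatim}
For numerals $m>n$, there is a negative path from $\mathtt P\,n\,0$ to $\mathtt P\,m\,0$. So the types $\mathtt P\,(2n)\,0$ form a ladder. With $y_0=\mathtt d\,1$ and $y_{n+1}=\lambda k.\,y_n\,(\mathtt S\,k)$, we get $\mathtt d\,n\,0\,y_n\red^+\mathtt d\,(n+1)\,0\,y_{n+1}$.
\end{example}

A theory with a ladder may terminate because it lacks the functions needed to exploit it. We therefore consider the extensions that add no recursion at all.

\begin{definition}[Extension by cases]
A new object symbol $f$ of type $(\bar x:\bar A)\to V$ is defined \emph{by cases} over $\cT$ if this is a type of $\cT$, if $\Acc(f)=\emptyset$, and if its set of rules $f\,\bar l\red r$, which may be empty or infinite, satisfies the following conditions:
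\begin{itemize}
\item $\bar l$ is linear and built from variables, undefined symbols of $\cT$ and closed normal terms of $\cT$, and each of its variables $x$ satisfies $x\unlhd l_i$ for some $i$;
\item in some context $\Delta$ declaring exactly these variables, $l_i:A_i[\bar l/\bar x]$ for all $i$ and $r:V[\bar l/\bar x]$ are derivable in $\cT$;
\item no two left-hand sides unify.
\end{itemize}
An \emph{extension by cases} of $\cT$ adds a countable well-ordered sequence of symbols, possibly empty, each defined by cases over $\cT$ and the previous ones.
\end{definition}

\begin{definition}[Regular theory]
The $j$-th argument of a constructor $c$ of arity $n$ is a \emph{field} if $c$ is undefined, and the arguments $x_j,\dots,x_n$ are accessible and do not occur in its target. A theory is \emph{regular} if it is left-linear, every accessible argument is a field or has a basic type, and its rules still preserve typing in every extension by cases.
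\end{definition}

The last condition is a form of Saillard's permanent well-typedness \cite{Sai}. By the proof below, it holds for instance when the two sides of each rule have the same type in a context declaring exactly the variables of the left-hand side.

\begin{lemma}\label{lem:ext}
An extension by cases of a regular theory is a regular theory.
\end{lemma}

\begin{proof}
Orthogonal higher-order pattern rewrite systems are confluent, and so is the union of two confluent left-linear ones having no critical pair between them \cite{OR}. The old rules together with $\beta$ remain confluent, since they treat the new symbols as free variables. The new rules are orthogonal, and overlap neither with the old ones nor with $\beta$. So the extension is confluent, and $\beta$ preserves typing.

Let $f\,\bar l\gamma$ be a well-typed instance of a new left-hand side. Each variable $x$ of $\bar l$ is an argument of a symbol, whose declared type determines both $\Delta(x)$ and the type of $x\gamma$. By inversion and induction along $\Delta$, we get $x\gamma:\Delta(x)\gamma$. Hence $r\gamma$ has the type $V[\bar l\gamma/\bar x]$ of $f\,\bar l\gamma$. Finally, the constructors are unchanged, and extensions by cases compose.
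\end{proof}

\section{Computability in the presence of negative occurrences}

Fix a theory. Computability cannot be defined by induction on types, since the occurrence graph need not be well-founded. Instead, we approximate it from below and from above, and study the types on which the two approximations differ.

Let $X$ be a set of well-typed terms. An \emph{$X$-spine} of $t$ is a possibly empty sequence $\bar a$ of elements of $X$ such that $t\,\bar a$ is well-typed. Write $t\gg_X u$ if $t\,\bar a\red^*c\,\bar b$ for some $X$-spine $\bar a$, and $u=b_j$ with $j\in\Acc(c)$. Let $\Psi(X)$ be the least set which contains a well-typed term $t$ as soon as:
\begin{itemize}
\item $t\,\bar a$ terminates for every $X$-spine $\bar a$, and
\item it contains every $u$ such that $t\gg_X u$.
\end{itemize}
The operator $\Psi$ reverses inclusions. The elements of $\Psi(X)$ terminate, and $\gg_X$ is well-founded on them. Suppose that $t'$ is a reduct of $t$, or a well-typed application of $t$ to an element of $X$. Then $t'$ applied to an $X$-spine is a reduct of $t$ applied to an $X$-spine, so every $\gg_X$-successor of $t'$ is one of $t$. Hence $\Psi(X)$ is closed under these two operations. It is also closed under taking accessible arguments.

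An \emph{approximation} is a pair $(L,U)$ of sets of well-typed terms such that
\[ L\subseteq U,\qquad L\subseteq\Psi(U),\qquad \Psi(L)\subseteq U. \]
It is \emph{refined} by $(L',U')$ if $L\subseteq L'$ and $U'\subseteq U$. The empty set and the set of all well-typed terms form an approximation, and a chain of approximations is bounded by $(\bigcup L_i,\bigcap U_i)$. By Zorn's lemma, we can fix a maximal approximation $(\cL,\cU)$. As $(\Psi(\cU),\Psi(\cL))$ is an approximation refining it, we have
\[ \cL=\Psi(\cU)\qquad\text{and}\qquad\cU=\Psi(\cL). \]

\begin{definition}[Computability]
A term is \emph{computable} if it belongs to $\cU$. A type is \emph{determinate} if all its computable objects belong to $\cL$. An edge of the occurrence graph is \emph{computable} if its witness, if it has one, is computable.
\end{definition}

\begin{lemma}\label{lem:comp}\leavevmode
\begin{enumerate}
\item[(a)] Variables and terminating objects of basic type belong to $\cL$. So basic types are determinate.
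\item[(b)] Let $t$ be well-typed, and either a $\beta$-redex or of the form $f\,\bar t$ with $\bar t$ computable. If all its one-step reducts are computable, so is $t$.
\item[(c)] A well-typed term $\lambda x:A.\,u$ is computable if $A$ terminates and $u[a/x]$ is computable for all $a\in\cL$ of type $A$. A well-typed product or sort is computable if it terminates.
\item[(d)] A type $(x:A)\to B$ is determinate if $A$ is determinate and $B[a/x]$ is determinate for all computable $a:A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A variable applied to a $\cU$-spine terminates and never reduces to a constructor application. An object of basic type has only the empty spine. By \eqref{eq:rigid}, its $\gg_\cU$-successors have basic types. We conclude by induction on the union of reduction and the subterm relation.

(b) Let $\bar a$ be an $\cL$-spine. We show, by induction on the reductions of $\bar a$, that $t\,\bar a$ terminates and that the accessible arguments of its constructor reducts are computable. A one-step reduct of $t\,\bar a$ is either $t'\,\bar a$ with $t'$ computable, or $t\,\bar a'$, to which the induction hypothesis applies. If $t\,\bar a$ is itself a constructor application, its arguments are $\bar t$, which are computable.

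(c) By (a), $u$ terminates. So the abstraction terminates, and its reducts are abstractions. This settles the empty spine. For $a\in\cL$, the term $(\lambda x:A.\,u)\,a$ is computable by (b) and induction on the reductions of $A$, $u$ and $a$. This settles the other spines. Products and sorts have only the empty spine and no constructor reduct.

(d) Let $t$ be a computable object of this type. It terminates, and has no constructor reduct by \eqref{eq:rigid}. If $a:A$ is in $\cU$, then $a\in\cL$, so $t\,a\in\cU$, and so $t\,a\in\cL=\Psi(\cU)$. Hence $t\in\Psi(\cU)$.
\end{proof}

\begin{proposition}\label{prop:fork}
From every indeterminate type $A$, some indeterminate type can be reached both by a positive and by a negative path, using only computable edges between indeterminate types.
\end{proposition}

\begin{proof}
For $\ep=\pm1$, let $\Sigma_\ep$ be the set of types reached from $A$ by such a path of sign $\ep$. Say that two sets \emph{agree on} $\Sigma_\ep$ if they contain the same objects with a type in $\Sigma_\ep$.

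\emph{Claim. If $X$ and $X'$ lie between $\cL$ and $\cU$ and agree on $\Sigma_{-\ep}$, then $\Psi(X)$ and $\Psi(X')$ agree on $\Sigma_\ep$.}

Both $\Psi(X)$ and $\Psi(X')$ lie between $\cL$ and $\cU$, so they contain the same objects of determinate type. Let $t\in\Psi(X)$ have its type in $\Sigma_\ep$. By symmetry, it suffices to prove $t\in\Psi(X')$, which we do by induction on $\gg_X$.

Let $a_1\dots a_n$ be an $X'$-spine of $t$, and let $t_i=t\,a_1\dots a_i$. Suppose that $i<n$ and that the type of $t_i$ is in $\Sigma_\ep$. The type of $a_{i+1}$ is then determinate or in $\Sigma_{-\ep}$, so $a_{i+1}\in X$. Moreover, the type of $t_{i+1}$ is determinate or in $\Sigma_\ep$. This leaves two cases.
\begin{itemize}
\item Some $t_i$ with $a_1,\dots,a_i\in X$ has a determinate type. Then $t_i$ belongs to $\Psi(X)$, hence to $\Psi(X')$, and so $t_n\in\Psi(X')$.
\item All the $a_i$ are in $X$, and the type of $t_n$ is in $\Sigma_\ep$. Then $t_n\in\Psi(X)$. If $t_n\red^*c\,\bar b$ and $j\in\Acc(c)$, then $c\,\bar b$ is computable, so the type of $b_j$ is determinate or in $\Sigma_\ep$. As $t\gg_X b_j$, we get $b_j\in\Psi(X')$, directly or by the induction hypothesis.
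\end{itemize}
In both cases, $t_n$ terminates and the accessible arguments of its constructor reducts are in $\Psi(X')$. This proves the claim.

Suppose now that $\Sigma_1$ and $\Sigma_{-1}$ are disjoint. Obtain $L'$ by adding to $\cL$ the objects of $\cU\setminus\cL$ with a type in $\Sigma_1$. Obtain $U'$ by removing from $\cU$ those with a type in $\Sigma_{-1}$. Then $\cL\subseteq L'\subseteq U'\subseteq\cU$, and $L'\ne\cL$ because $A\in\Sigma_1$.

Since $U'$ and $\cL$ agree on $\Sigma_{-1}$, the sets $\Psi(U')$ and $\cU$ agree on $\Sigma_1$. As $\cL\subseteq\Psi(U')$, this gives $L'\subseteq\Psi(U')$. Since $L'$ and $\cU$ agree on $\Sigma_1$, the sets $\Psi(L')$ and $\cL$ agree on $\Sigma_{-1}$. As $\Psi(L')\subseteq\cU$, this gives $\Psi(L')\subseteq U'$. So $(L',U')$ is an approximation, which contradicts maximality.
\end{proof}

\section{Wahlstedt's method for theories without ladders}

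\begin{definition}[Instantiated call relation]\label{def:inst}
A \emph{state} is a well-typed term $f\,\bar t$ with $\bar t$ computable. Let $g\,\bar u$ be a call of $e$, and $\gamma$ a substitution for the free variables of $e$. An \emph{instance} of this call under $\gamma$ is a state $g\,\bar u\theta$ such that:
\begin{itemize}
\item $\theta$ extends $\gamma$ and maps parameters to distinct fresh variables;
\item whenever $u_j=x\,\bar w$ with $x$ a variable, the terms $\bar w\theta$ belong to $\cL$.
\end{itemize}
For a state $f\,\bar t$, let $f\,\bar t\call K$ if there is a rule $f\,\bar l\red r$ such that $\bar t\red^*\bar l\gamma$ and $K$ is an instance under $\gamma$ of a call of $r$.
\end{definition}

\begin{lemma}\label{lem:fund}
Assume that all types are determinate. Let $e\gamma$ be well-typed, where $\gamma$ maps the free variables of $e$ to computable terms. If all instances under $\gamma$ of the calls of $e$ are computable, then $e\gamma$ is computable. If moreover $e=x\,\bar w$, then $\bar w\gamma\in\cL$.
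\end{lemma}

\begin{proof}
By induction on $e$. Variables and sorts are immediate. For abstractions and products we use Lemma~\ref{lem:comp}(c), extending $\gamma$ by an element of $\cL$ and by a fresh variable respectively.

Let $e=u\,w$ where $w$ is an operand. Both $u\gamma$ and $w\gamma$ are computable. The type of $w\gamma$ is determinate, so $w\gamma\in\cL$ and $e\gamma$ is computable. This also gives the last statement, and it is the only place where determinacy is used.

Let $e=g\,u_1\dots u_k$ with $k\le\arity(g)$, and let $\bar a$ be an $\cL$-spine of $e\gamma$. The $u_i\gamma$ are computable. If $k+|\bar a|<\arity(g)$, then $e\gamma\,\bar a$ terminates and all its reducts are partial applications of $g$. Otherwise, $e\gamma\,\bar a$ is an instance of a call of $e$ applied to elements of $\cL$, so it is computable.
\end{proof}

\begin{theorem}\label{th:sound}
A theory terminates if it has no ladder and $\call$ is well-founded.
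\end{theorem}

\begin{proof}
All types are determinate, since otherwise iterating Proposition~\ref{prop:fork} would give a ladder.

We show that every state $f\,\bar t$ is computable, by induction on $\call$. More precisely, we show that $f\,\bar t'$ is computable whenever $\bar t\red^*\bar t'$, by a second induction on the reductions of $\bar t'$. By Lemma~\ref{lem:comp}(b), we only need to consider a step $f\,\bar t'=f\,\bar l\gamma\red r\gamma$ at the root. Each free variable of $r$ is $\unlhd$ some $l_i$, so $\gamma$ maps it to a computable term. By the first induction hypothesis and Lemma~\ref{lem:fund}, $r\gamma$ is computable.

Lemma~\ref{lem:fund}, with the identity substitution, now shows that every well-typed term is computable.
\end{proof}

To relate $\call$ to SCT, we give each computable term $t$ an ordinal size $\|t\|$. It is $0$ if $t$ is headed by a variable. Otherwise it is $1+h$, where $h$ is the height of $t$ for $\gg_\cL$. A matrix $M$ \emph{describes} a pair of states $(f\,\bar t,g\,\bar v)$ if $M_{ij}=-1$ implies $\|v_j\|<\|t_i\|$, and $M_{ij}=0$ implies $\|v_j\|\le\|t_i\|$. If $M$ describes $(K,K')$ and $M'$ describes $(K',K'')$, then $MM'$ describes $(K,K'')$.

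\begin{lemma}\label{lem:size}\leavevmode
\begin{enumerate}
\item[(a)] Reduction does not increase sizes. If $f\,\bar l\gamma$ is a state and $K$ is an instance of a call under $\gamma$, then the matrix of this call with respect to $\bar l$ describes $(f\,\bar l\gamma,K)$.
\item[(b)] Every infinite sequence of states with finitely many heads contains states $K_m$ and $K_n$, with $m<n$ and the same head, such that no decreasing matrix describes $(K_m,K_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Reduction and application to an element of $\cL$ create no $\gg_\cL$-successor, and they preserve being headed by a variable. So they do not increase sizes. Passing to an accessible argument strictly decreases the size. An instance of a term headed by a parameter has size $0$, whereas an instance of a non-variable pattern has positive size. This covers all the entries of Definition~\ref{def:sct}.

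(b) Finite products of well-orders are well-quasi-orders. So we can choose $K_m=f\,\bar t$ and $K_n=f\,\bar v$ with $\|t_i\|\le\|v_i\|$ for all $i$. A matrix describing $(K_m,K_n)$ then describes $(K_m,K_m)$, and so do its powers. None of them can have a $-1$ on the diagonal.
\end{proof}

Hence $\call$ is well-founded in every finite theory satisfying SCT.

\section{From a ladder to a term without normal form}

\begin{theorem}\label{th:converse}
Every regular theory with a ladder has an extension by cases in which some well-typed term has no normal form.
\end{theorem}

\begin{proof}
We may assume that all well-typed terms of the theory have a normal form, since otherwise the empty extension works. Fix a ladder $A_0,A_1,\dots$ and its paths, and normalize the terms $a$ and $\bar b$ in their witnesses. By adding an undefined constant for each variable of the fixed context, we can make all these terms and types closed.

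From a basic type, only positive edges to basic types can be followed. So the paths avoid basic types, and their constructor edges correspond to fields.

Let $o=A_0$. Write $t\leadsto u$ if $t\red^*E[u]$, where the hole of $E$ lies only below applications of undefined symbols. This relation is transitive. By confluence, if $t\leadsto u$ and $t$ has a normal form, then $u$ has a normal form that is no larger. It is strictly smaller if $E$ is not empty, in which case we write $t\leadsto^+u$. Each symbol introduced below is defined by cases over the earlier ones. We omit the types of bound variables.

\medskip\noindent\emph{Step 1: positive edges.}
For a positive edge from $A$ to $B$, we give closed terms $\ms i:B\to A$ and $\ms p:A\to B$ such that $\ms p\,(\ms i\,b)\red^*b$ for all $b$.

Suppose that $A\equiv(x:C)\to D$ and that the witness is $a$. Let $\ms p=\lambda z.\,z\,a$, and let $\ms i:B\to(x:C)\to D$ be a new symbol with the single rule $\ms i\,y\,a\red y$.

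Suppose that the edge selects the $j$-th field of $c\,\bar b$. Add undefined symbols $d_{j+1},\dots,d_n$, each with one argument $y:B$, whose targets are successively chosen to make
\[ \ms i=\lambda y.\,c\,b_1\dots b_{j-1}\,y\,(d_{j+1}\,y)\dots(d_n\,y) \]
well-typed. Let $\ms p$ be a new symbol with the rule $\ms p\,(c\,b_1\dots b_{j-1}\,y_j\dots y_n)\red y_j$. Both applications of $c$ have type $A$, because its target does not depend on the arguments $j,\dots,n$.

\medskip\noindent\emph{Step 2: paths.}
For a path from $A$ to $B$, we give closed terms $\ms s$ and $\ms r$ such that, for all $b:B$ and $k:B\to o$,
\[
\begin{array}{llll}
\text{positive path:}&\ms s:B\to A,&\ms r:A\to(B\to o)\to o,&\ms r\,(\ms s\,b)\,k\leadsto k\,b;\\[2pt]
\text{negative path:}&\ms s:(B\to o)\to A,&\ms r:A\to B\to o,&\ms r\,(\ms s\,k)\,b\leadsto k\,b.
\end{array}
\]
For the empty path, take $\ms s=\lambda b.\,b$ and $\ms r=\lambda b\,k.\,k\,b$. Otherwise, let the first edge lead to $A'$, and let $\ms s',\ms r'$ be the terms for the rest of the path. If this edge is positive, take
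\[ \ms s=\lambda z.\,\ms i\,(\ms s'\,z),\qquad \ms r=\lambda a\,w.\,\ms r'\,(\ms p\,a)\,w. \]
Then $\ms r\,(\ms s\,z)\,w\red^*\ms r'\,(\ms s'\,z)\,w$. If it is negative, then $A\equiv(x:A')\to D$. Add undefined symbols $\ms e:(x:A')\to o\to D$ and $\ms e':(x:A')\to D\to o$, and take
\[ \ms s=\lambda z\,x.\,\ms e\,x\,(\ms r'\,x\,z),\qquad \ms r=\lambda a\,w.\,\ms e'\,(\ms s'\,w)\,(a\,(\ms s'\,w)). \]
Then $\ms r\,(\ms s\,z)\,w\leadsto\ms r'\,(\ms s'\,w)\,z$. The roles of $z$ and $w$ are exchanged, as the change of sign requires.

\medskip\noindent\emph{Step 3: passing a label along with a value.}
Add undefined symbols $\lab m:o$ for all $m\in\mathbb N$, and $\ms{both}:o\to o\to o$. Let $B_n=A_{3n}$. We construct terms
\[ \ms{put}_n:(o\to B_{n+1}\to o)\to B_n,\qquad \ms{get}_n:B_n\to o\to B_{n+1}\to o \]
such that
\begin{equation}\label{eq:put}
\ms{get}_n\,(\ms{put}_n\,g)\,\lab m\,b\leadsto^+g\,\lab m\,b .
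\end{equation}
For $i=1,2,3$, let $\ms s_i,\ms r_i$ be the terms for the negative path from $A_{3n+i-1}$ to $A_{3n+i}$. Add an undefined symbol $\ms{in}:o\to B_{n+1}$, and a symbol $\ms{out}:B_{n+1}\to o$ with the rules $\ms{out}\,(\ms{in}\,\lab m)\red\lab m$ for all $m$. Set
\begin{align*}
\ms{pair}(\ell,b)&=\ms s_2\,\bigl(\lambda q.\,\ms{both}\,(\ms r_3\,q\,(\ms{in}\,\ell))\,(\ms r_3\,q\,b)\bigr),\\
\ms{open}(z,k)&=\ms r_2\,z\,(\ms s_3\,k).
\end{align*}
Here $\ms{pair}(\ell,b)$ and $z$ have type $A_{3n+1}$, and $k:B_{n+1}\to o$. By Step 2,
\[ \ms{open}(\ms{pair}(\ell,b),k)\leadsto^+k\,(\ms{in}\,\ell)\qquad\text{and}\qquad\ms{open}(\ms{pair}(\ell,b),k)\leadsto^+k\,b. \]
Now take
\begin{align*}
\ms{put}_n&=\lambda g.\,\ms s_1\,\bigl(\lambda z.\,\ms{open}(z,\lambda u.\,\ms{open}(z,g\,(\ms{out}\,u)))\bigr),\\
\ms{get}_n&=\lambda a\,\ell\,b.\,\ms r_1\,a\,\ms{pair}(\ell,b).
\end{align*}
We obtain \eqref{eq:put} by selecting the label in the outer $\ms{open}$ and the value in the inner one.

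\medskip\noindent\emph{Step 4: going down the ladder.}
Let $\ms I_n$ and $\ms J_n$ be the terms $\ms s$ and $\ms r$ for the positive path from $B_n$ to $B_{n+1}$. Set
\begin{align*}
\ms{up}_0(y)&=y,& \ms{up}_{n+1}(y)&=\ms{up}_n(\ms I_n\,y),\\
\ms{down}_0(z,k)&=k\,z,& \ms{down}_{n+1}(z,k)&=\ms{down}_n(z,\lambda y.\,\ms J_n\,y\,k).
\end{align*}
For $y:B_n$, we have $\ms{up}_n(y):B_0$ and, by induction, $\ms{down}_n(\ms{up}_n(y),k)\leadsto k\,y$. For $y:B_n$, define also the following term of type $B_{n+1}$:
\[ \ms{next}_n(y)=\ms{put}_{n+1}\,\bigl(\lambda\ell\,w.\,\ms{get}_n\,y\,\ell\,(\ms I_{n+1}\,w)\bigr). \]
After all the previous symbols, add $\ms M:o\to B_0\to o$ with, for each $n$, the rule
\[ \ms M\,\lab n\,z\red\ms{down}_n\bigl(z,\lambda y.\,\ms{get}_n\,y\,\lab{n+1}\;\ms{next}_n(y)\bigr). \]
Let $y_0=\ms{put}_0\,(\lambda\ell\,w.\,\ms M\,\ell\,(\ms I_0\,w))$ and $y_{n+1}=\ms{next}_n(y_n)$. By \eqref{eq:put} and induction on $n$,
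\[ \ms{get}_n\,y_n\,\lab m\,w\leadsto^+\ms M\,\lab m\;\ms{up}_{n+1}(w)\qquad\text{for all $m$ and all $w:B_{n+1}$}. \]
Therefore, for every $n$,
\[ \ms M\,\lab n\;\ms{up}_n(y_n)\ \leadsto\ \ms{get}_n\,y_n\,\lab{n+1}\;y_{n+1}\ \leadsto^+\ \ms M\,\lab{n+1}\;\ms{up}_{n+1}(y_{n+1}). \]
A normal form of $\ms M\,\lab 0\,y_0$ would thus give an infinite sequence of smaller and smaller normal forms.
\end{proof}

We can now state the characterization.

\begin{theorem}\label{th:exact}
Let $\cT$ be a finite regular theory.
\begin{enumerate}
\item If $\cT$ satisfies SCT, then the following are equivalent:
\begin{enumerate}
\item every extension of $\cT$ by cases terminates;
\item in every extension of $\cT$ by cases, every well-typed term has a normal form;
\item no extension of $\cT$ by cases has a ladder.
\end{enumerate}
\item Suppose instead that every call lying on a loop of the call graph is fully applied and contains no variable bound by an enclosing $\lambda$. Then (a) holds if and only if no extension of $\cT$ by cases has a ladder or an infinite $\call$-sequence.
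\end{enumerate}
\end{theorem}

\begin{proof}
In both parts, (a) implies (b), and (b) implies (c) by Lemma~\ref{lem:ext} and Theorem~\ref{th:converse}.

In an extension by cases, a new symbol only calls earlier symbols, and an old symbol only calls old ones. So an infinite $\call$-sequence eventually uses only calls of $\cT$, and indeed only calls lying on loops.

Under SCT, Lemma~\ref{lem:size} excludes such a sequence. So (c) implies (a) by Theorem~\ref{th:sound}.

Under the hypothesis of the second part, a step $K\call K'$ using a call on a loop means that $K$ reduces, in at least one step, to a term containing $K'$ up to a renaming of bound variables. So an infinite sequence contradicts (a). The converse is again Theorem~\ref{th:sound}.
\end{proof}

The restriction in the second part is of the kind needed for the completeness of static dependency pairs with simple types \cite{FK}. Condition (c) quantifies over extensions because new functions provide new witnesses.

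Theorem~\ref{th:converse} also sets a limit on the treatment of logic encodings, which \cite{BG} describes as a challenge. In the usual encoding of System~F, the type of proofs of $\forall X.\,X\Rightarrow X$ lies on a negative cycle: instantiate $X$ by this same formula. So no sound criterion that is preserved by extensions by cases accepts a regular theory containing this encoding. In this special case, the phenomenon is the one known from Girard's $J$ \cite{HM}.

\section{Adding signs to the size-change principle}

It remains to check the condition on types automatically. We cannot simply apply SCT to the occurrence graph. The arguments of a type have a size only once they are known to be computable, and this may depend on the determinacy of other types, or of the same type as in Example~\ref{ex:omega}. So we prove computability and determinacy together.

In this section, the theory is finite. \emph{Plain} expressions are given by $A::=F\,\bar t\mid(x:A)\to A$, where $F$ is a type symbol. Every $\beta$-normal type is plain. We assume that the right-hand sides of type-level rules and the types of accessible arguments are plain. Instances and reducts of plain types are then plain.

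For each non-basic type symbol $F$, let $F^\sharp$ be a marked copy, which stands for the determinacy of $F$. We associate with the theory three kinds of \emph{clauses}:
\begin{itemize}
\item a \emph{term clause} $f\,\bar l\Rightarrow r$ for each rule $f\,\bar l\red r$, at object level or type level;
\item a \emph{type clause} $F^\sharp\,\bar l\Rightarrow r$ for each type-level rule $F\,\bar l\red r$;
\item a \emph{type clause} $F^\sharp\,\bar p^\circ\Rightarrow C_j$ for each constructor $c:(\bar x:\bar C)\to F\,\bar p$ with $F$ non-basic, and each $j\in\Acc(c)$.
\end{itemize}
A \emph{match} of a clause is a substitution $\gamma$ that makes its unmarked left-hand side well-typed. For the third kind, $c\,\bar x\gamma$ must also be well-typed.

\begin{definition}[Annotated theory]
A theory is \emph{annotated} if each operand $w$ in the right-hand side of a clause carries a plain expression $A_w$, whose own operands are annotated in turn, to a finite depth. We require that:
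\begin{itemize}
\item $A_w\theta$ is a type of $w\theta$ whenever $\theta$ extends a match by well-typed values for the variables bound above $w$;
\item each free variable of the annotated right-hand side is $\unlhd$ an argument of the left-hand side or, for the third kind, is an accessible argument of $c$.
\end{itemize}
\end{definition}

The annotations are the domains that a type-checker finds when it checks applications. Their correctness, like the preservation of typing, is an assumption on the input.

\begin{definition}[Signed size-change principle]
The \emph{signed calls} of annotated terms and types are defined as follows.
\begin{itemize}
\item Those of a \emph{term} $e$ are its calls, and the signed calls of the types $A_w$ for its operands $w$. All of them are given the sign $0$. The products of $e$ bind parameters.
\item Those of a \emph{type} $(x:A)\to B$ are those of the type $A$, with opposite signs, and those of the type $B$. Here $x$ is not a parameter.
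\item A \emph{type} $F\,\bar u$ has none if $F$ is basic. Otherwise, it has the call $F^\sharp\,\bar u$ with sign $1$, and the signed calls of the terms $u_j$.
\end{itemize}
The right-hand side of a clause is read as a term or as a type according to the kind of the clause. Each of its signed calls gives an edge of the \emph{signed call graph}, labeled by its sign and its matrix. Along a path, signs and matrices are multiplied. The theory \emph{satisfies signed SCT} if every loop of sign $0$ or $-1$ has a decreasing matrix.
\end{definition}

There are finitely many possible labels, so signed SCT is decided by computing the transitive closure of the graph. In Example~\ref{ex:omega}, the operand \texttt x carries the type \texttt{F w}. This creates a call from \texttt d to \texttt w, hence a loop of sign $0$ that does not decrease.

\begin{theorem}\label{th:signed}
A finite annotated theory satisfying signed SCT terminates. If it is moreover regular, then so does each of its extensions by cases in which the annotations remain correct.
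\end{theorem}

For the proof, we extend Definition~\ref{def:inst} to marked symbols: $F^\sharp\,\bar t$ is a state if $F\,\bar t$ is one. Lemma~\ref{lem:size} is unchanged. An unmarked state is \emph{good} if it is computable. A state $F^\sharp\,\bar t$ is \emph{good} if $F\,\bar t$ is determinate.

The signed \emph{leaves} of a plain type are defined by recursion on its plain structure. The type $F\,\bar t$ has no leaf if $F$ is basic, and otherwise has the leaf $F^\sharp\,\bar t$, with sign $1$. The leaves of $(x:A)\to B$ are those of $A$, with opposite signs, and those of $B[a/x]$ for all computable $a:A$. By Lemma~\ref{lem:comp}(a) and (d),
\begin{equation}\label{eq:leaves}
\text{a plain type whose leaves are good states is determinate.}
\end{equation}

\begin{lemma}\label{lem:signed}
Let $\gamma$ be a match of a clause, mapping the free variables of its annotated right-hand side $e$ to computable terms. Suppose that all instances under $\gamma$ of its calls of sign $0$ are good. For a term clause, $e\gamma$ is then computable. For a type clause, each leaf of $e\gamma$ is an instance under $\gamma$ of a call of the same sign.
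\end{lemma}

\begin{proof}
We prove both statements for the terms and types inside $e$, annotations included, by simultaneous induction. At binders, $\gamma$ is extended by well-typed computable values, which are fresh variables in the case of parameters.

For terms, we follow the proof of Lemma~\ref{lem:fund}, including its last statement. It only needs the type $A_w\gamma$ of each operand to be determinate. All the signed calls of $A_w$ have sign $0$ in the clause, so their instances are good. By the induction hypothesis, the leaves of $A_w\gamma$ are such instances. We conclude by \eqref{eq:leaves}.

For a type $(x:A)\to B$, we apply the induction hypothesis to $A$, and to $B$ for each computable value of $x$. For a type $F\,\bar u$ with $F$ non-basic, the induction hypothesis for the terms $u_j$ shows that $F^\sharp\,\bar u\gamma$ is an instance of $F^\sharp\,\bar u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:signed}]
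We define signed \emph{steps} between states. Reducing an argument is a step of sign $1$. If $\gamma$ is a match of a clause with left-hand side $h\,\bar l$, and $h\,\bar l\gamma$ is a state, there is a step of sign $\delta$ from it to each instance under $\gamma$ of a call of sign $\delta$ of this clause. Write $K\succ K'$ if $K'$ is reached from $K$ by a sequence of steps of sign $0$, or by two sequences of signs $1$ and $-1$. This relation is transitive.

\medskip\noindent\emph{The relation $\succ$ is well-founded.}
Given an infinite $\succ$-sequence, choose $K_m$ and $K_n$ by Lemma~\ref{lem:size}(b). They are linked by a sequence of steps of sign $0$ or $-1$. It uses at least one clause, so it follows a loop of the same sign in the signed call graph. By Lemma~\ref{lem:size}(a), the matrix of this loop describes $(K_m,K_n)$. By signed SCT it is decreasing, a contradiction.

\medskip\noindent\emph{Every state $K$ is good.}
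We proceed by induction on $\succ$. If $K$ is unmarked, we argue as in Theorem~\ref{th:sound}, with Lemma~\ref{lem:signed} in place of Lemma~\ref{lem:fund}. The instances that it requires to be good are reached from $K$ with sign $0$, so the induction hypothesis applies to them.

Let now $K=G^\sharp\,\bar v$. For $\ep=\pm1$, call a plain type \emph{$\ep$-covered} if each of its leaves, of sign $\delta$ say, is a state reached from $K$ with sign $\ep\delta$. The type $G\,\bar v$ is $1$-covered. We establish two facts.

\emph{(i) A reduct of an $\ep$-covered type is $\ep$-covered.} We treat one reduction step, by induction on the plain structure. In a product $(x:A)\to B$, the step takes place in $A$, which does not change the objects of type $A$, or in each $B[a/x]$. A step inside the arguments of $F\,\bar t$ is a step of sign $1$ between states, unless $F$ is basic and there is no leaf. There remains a root step $F\,\bar l\gamma\red r\gamma$. Here $F^\sharp\,\bar l\gamma$ is a state reached from $K$ with sign $\ep$. So $\gamma$ is computable on the free variables of the annotated $r$, and the instances of its calls of sign $0$ are good by the induction hypothesis on $\succ$. By Lemma~\ref{lem:signed}, $r\gamma$ is $\ep$-covered.

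\emph{(ii) If $A$ is $\ep$-covered and indeterminate, and a computable edge of sign $\delta$ leads from $A$ to $B$, then $B$ is convertible to an $\ep\delta$-covered type.} If the edge leaves a product, then $A$ reduces to a product by confluence. This product is $\ep$-covered by (i), and its components give the result.

Otherwise, the edge selects the $j$-th argument of a computable term $c\,\bar b$, where $c:(\bar x:\bar C)\to F\,\bar p$. By \eqref{eq:rigid}, $A\red^*F\,\bar t$ with $\bar t\equiv\bar p[\bar b/\bar x]$. As $A$ is indeterminate, $F$ is not basic. So, by (i), $F^\sharp\,\bar t$ is a state reached with sign $\ep$. Both $\bar t$ and $\bar b$ terminate, and we may replace them by their normal forms. Then $\bar t$ is the normal form of $\bar p[\bar b/\bar x]$. By definition of skeletons, $\bar t=\bar p^\circ\gamma$ for some $\gamma$ extending $[\bar b/\bar x]$. This $\gamma$ is a match of the clause $F^\sharp\,\bar p^\circ\Rightarrow C_j$. It is computable on the free variables of the annotated $C_j$, because $\bar t$ and $c\,\bar b$ are computable. As in (i), Lemma~\ref{lem:signed} shows that $C_j\gamma$ is $\ep$-covered, and $C_j\gamma\equiv B$.

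Suppose that $G\,\bar v$ is indeterminate. By Proposition~\ref{prop:fork} and (ii), some indeterminate type is convertible both to a $1$-covered type and to a $(-1)$-covered type. These two have a common reduct, which is covered with both signs by (i). Each of its leaves $K'$ therefore satisfies $K\succ K'$, and is good. By \eqref{eq:leaves}, this reduct is determinate, a contradiction. So $K$ is good.

\medskip\noindent\emph{Every well-typed term is computable.}
Since the type of a function is itself well-sorted, we may add to the typing rule for application the premise that the domain is a type (compare \cite[Lemma 5]{BGH}). Let $\Gamma\vdash t:T$, and let $\gamma$ give well-typed computable values to the variables of $\Gamma$. We show by induction on the derivation that:
\begin{equation}\label{eq:adequacy}
\text{$t\gamma$ is computable, and every type $t\gamma\,\bar a$ with $\bar a$ computable is determinate.}
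\end{equation}
Variables, sorts, weakening and conversion are immediate. A symbol is computable because all states are good, as in the last case of Lemma~\ref{lem:fund}. A type $F\,\bar a$ is determinate because $F$ is basic or $F^\sharp\,\bar a$ is good. Products follow from Lemma~\ref{lem:comp}(c) and (d). Abstractions follow from Lemma~\ref{lem:comp}(c) and the invariance of determinacy under $\beta$-conversion. In an application, the argument is computable, and its type is determinate by the additional premise. So it belongs to $\cL$, and \eqref{eq:adequacy} follows from the hypothesis on the function. Taking the identity for $\gamma$ gives termination.

\medskip\noindent\emph{Extensions by cases.}
Such an extension is a theory by Lemma~\ref{lem:ext}, and we now take $(\cL,\cU)$ in it. It has no new constructor and no new type symbol. So the old symbols keep their clauses, and the argument above shows that their states are good.

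We treat the new symbols $f$ by induction on their order. By Lemma~\ref{lem:comp}(b) and induction on the reductions of the arguments, it suffices to consider a state $f\,\bar l\gamma$ that rewrites to $r\gamma$. By the proof of Lemma~\ref{lem:ext}, $\gamma$ is well-typed for the context $\Delta$ of the rule. Its values are computable, since each variable is $\unlhd$ some $l_i$. The derivation typing $r$ in $\Delta$ only uses earlier symbols, whose states are good. So \eqref{eq:adequacy} applies to it, and $r\gamma$ is computable. Thus all states are good, and \eqref{eq:adequacy} holds for all derivations.
\end{proof}

The three following systems are orthogonal and satisfy signed SCT. None of them meets the syntactic criteria of \cite{BG,BGH}.

\begin{example}
Here is an inductive-recursive \cite{Dy} hierarchy of universes, with levels as objects.
\begin{verbatim}
U    : Nat -> Type.          def El : n:Nat -> U n -> Type.
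u    : n:Nat -> U (S n).     lift   : n:Nat -> U n -> U (S n).
pi   : n:Nat -> a:U n -> (El n a -> U n) -> U n.
[n]     El (S n) (u _)      --> U n.
[n,a]   El (S n) (lift _ a) --> El n a.
[n,a,b] El n     (pi _ a b) --> x:El n a -> El n (b x).
\end{verbatim}
All arguments of \texttt{lift} and \texttt{pi} except the level are accessible. The operand \texttt x carries the type \texttt{El n a}. Through \texttt{El}, the symbol \texttt U occurs negatively in its own constructor \texttt{pi}. However, every call keeps or decreases the level, and the only call from $\mathtt{El}^\sharp$ to $\mathtt U^\sharp$ decreases it. The loops that stay at $\mathtt{El}$ or at $\mathtt{El}^\sharp$ decrease the second argument. The remaining loops stay at $\mathtt U^\sharp$ and have sign $1$.
\end{example}

\begin{example}
Dependent functions can also be given by a constructor, with $\beta$-reduction as a rule.
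\begin{verbatim}
Ty : Type.    Tm : Ty -> Type.    pi : a:Ty -> (Tm a -> Ty) -> Ty.
lam : a:Ty -> b:(Tm a -> Ty) -> (x:Tm a -> Tm (b x)) -> Tm (pi a b).
def app : a:Ty -> b:(Tm a -> Ty) -> Tm (pi a b) -> x:Tm a -> Tm (b x).
[a,f,x] app a _ (lam _ _ f) x --> f x.
\end{verbatim}
The arguments of \texttt{pi} and the last argument of \texttt{lam} are accessible, and the operands carry the type \texttt{Tm a}. The constructor \texttt{lam} is not positive in \texttt{Tm}. But its clause goes from $\mathtt{Tm}^\sharp\,(\mathtt{pi}\,a\,b)$ to $\mathtt{Tm}^\sharp\,a$ and $\mathtt{Tm}^\sharp\,(b\,x)$, and both calls decrease. The other loops stay at $\mathtt{Ty}^\sharp$ and have sign $1$.
\end{example}

\begin{example}
Let \texttt F have type \texttt{Nat -> Type}, with the rule
\begin{verbatim}
[n] F (S n) --> ((m:Nat -> F m) -> Nat) -> Nat.
\end{verbatim}
Instantiating \texttt m by \texttt{S n} gives an infinite sequence of calls in the sense of \cite{BG,BGH}. For us, the call from \texttt F to \texttt F decreases because \texttt m is a parameter, and the call from $\mathtt F^\sharp$ to $\mathtt F^\sharp$ has sign $1$.
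\end{example}

\section{Conclusion}

For finite regular theories satisfying SCT, ladders are exactly the obstruction to termination under all extensions by cases, and weak and strong normalization coincide when they are required of all these extensions. This gives Mendler's theorem a counterpart for dependent types with type-level rewriting. On the algorithmic side, one signed call graph suffices to check the functions, the type-level rules and the constructors of a finite annotated theory together.

Signed SCT is only a sufficient condition, and we have not implemented it. Its correctness proof uses matrices only to show that the relation $\succ$ is well-founded, so other dependency pair techniques could take their place.

Two questions remain. We have assumed confluence, and we do not know whether local confluence is enough, as it is in \cite{BGH}. Moreover, the extension built in Theorem~\ref{th:converse} is infinite, and it would be interesting to know which ladders can be exploited by finitely many rules satisfying SCT.

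\end{document}
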